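# Non-improvable tail estimates for suprema of random fields with lacunary and superheavy tails of increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the normalized increments of a random field on a compact metric space have tails bounded by a given function $T$. We estimate the largest possible tail of its supremum by a capacity of the space. For an arbitrary positive tail function, the upper and lower estimates differ only by constants and by a weight $\log\log(1/T)$ inside the capacity. This weight cannot be reduced in general.

The weight disappears for lacunary tails. These include the logarithmically decreasing tails and the laws concentrated on a sequence whose consecutive ratios grow at least like a power. For such tails we obtain a necessary and sufficient condition for boundedness on every compact metric space and, under an additional gap condition, for continuity. An example shows that chaining along fixed paths cannot give this criterion.

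## 1. Introduction. Notations. Statement of problem

Let $(V,d)$ be a compact metric space with a marked point $o$, and let $B(v,r)$ denote the open ball. Let $T:[0,\infty)\to(0,1]$ be non-increasing and right-continuous, with $T(y)\to0$ as $y\to\infty$. Denote by $\mathcal F(V,T)$ the class of separable real random fields $\eta$ such that

$$
\mathbf P\big(|\eta(u)-\eta(v)|>y\,d(u,v)\big)\le T(y),\qquad u,v\in V,\quad y\ge0. \tag{1.1}
$$

These fields are continuous in probability, so suprema may be taken over any countable dense set. The *uniform tail function* of the class is

$$
U(x)=\sup_{\eta\in\mathcal F(V,T)}\mathbf P\Big(\sup_{v\in V}|\eta(v)-\eta(o)|>x\Big),\qquad x>0. \tag{1.2}
$$

Ostrovsky and Sirota [7, Section 7] use a condition of the form (1.1), with $T$ regularly varying of index $-r<-1$, to obtain entropy conditions for continuity. Two quite different tails appear in their paper, but only for scalar variables. One is the tail of the variable $\zeta$ of [7, Example 4.3]:

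$$
\mathbf P\big(\zeta=\exp(e^k)\big)=c\,\exp(\beta rk-re^k),\qquad k\ge1,\quad r,\beta>0. \tag{1.3}
$$

The other is the superheavy tail of [7, Section 6]:

$$
T(y)\sim(\log y)^{-\kappa}L(\log y),\qquad \kappa>0,\quad L\text{ slowly varying}. \tag{1.4}
$$

Moments describe the first tail badly, and the second has no finite moments of positive order.

**We ask how large the supremum can be when the increments have tails of this kind, and on which spaces it must be finite.**

**Definition 1.1.** A *funnel* with centre $v$ and profile $\rho$ is a set

$$
\Phi=\{(u,y)\in V\times[0,\infty):\ d(u,v)<\rho(y)\},
$$

where $\rho:[0,\infty)\to[0,d(v,o)]$ is non-increasing. Its *area* is $\int_0^\infty\rho(y)\,dy$. Put

$$
\operatorname{Cap}_T(x)=\inf\Big\{\int T(y)\,m(du,dy):\ m(\Phi)\ge1\text{ for every funnel of area}>x\Big\}, \tag{1.5}
$$

where $m$ runs over Borel measures on $V\times[0,\infty)$. The integral is called the *cost* of $m$. The same notation is used with other weights in place of $T$, in particular

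$$
T^*=T\,\log\log(e^e/T).
$$

**Definition 1.2.** Let $K\ge1$. A sequence $0=M_{-1}<M_0<M_1<\dots$ is a *$K$-ladder* for $T$ if

$$
M_{k+1}\ge2M_k,\qquad p_k:=T(M_{k-1})\le K\,T(M_k/K),\qquad k\ge0.
$$

Thus $T$ may drop sharply only near the points $M_k$. The ladder is *reduced* if $p_{k+1}\le p_k/2$. The tail $T$ is *lacunary* if it has a ladder such that, for some $\alpha>0$,

$$
M_{k+1}/M_k\ge k^\alpha\quad\text{for all large }k. \tag{1.6}
$$

For continuity we shall also require that this ladder satisfy

$$
M_{k+1}/M_k\ge\log(1/p_k)\quad\text{for all large }k. \tag{1.7}
$$

Both (1.3) and (1.4) satisfy (1.6) and (1.7), with $M_k=\exp(e^k)$.

We prove that, for every $V$ and $T$,

$$
\min\{1,\tfrac12\operatorname{Cap}_T(x)\}\le U(x)\le C\operatorname{Cap}_{T^*}(x/C),
$$

with an absolute constant $C$. For lacunary tails, $T^*$ may be replaced by $T$, with $C$ depending only on $T$.

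The closest earlier results concern the condition $\mathbf E\varphi(|\eta(u)-\eta(v)|/d(u,v))\le1$ with a convex function $\varphi$. Pisier [8] gave an entropy condition for boundedness. Talagrand [9] and Bednorz [1] showed that a majorizing measure suffices. Bednorz [2] obtained the converse when $d^p$ is a metric for some $p>1$. Sufficient entropy conditions in quasi-normed spaces of random variables can be found in [6]. The theory for convex $\varphi$ does not apply to (1.4), and Section 5 shows that it cannot give the exact answer for (1.3).

Several ingredients have precedents. Radial test fields and nets ordered by the measure of balls belong to the theory of majorizing measures [3, 9, 10]. Definition (1.5) is modelled on Fuglede's modulus [4]. Passing through nearby points at which a function behaves well is a device from Hajłasz's proof of the Sobolev embedding [5].

**Remark 1.1.** Every $T$ has a reduced $2$-ladder: let $M_k$ be the least $y\ge2M_{k-1}$ with $T(y)\le p_k/2$.

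Any $K$-ladder contains a reduced $2K$-ladder. Indeed, let $M'_k$ be the first $M_j$ with $T(M_j)\le T(M'_{k-1})/2$. Then $j\ge k$, $p_j\le p'_k\le2p_j$ and $M'_{k+1}/M'_k\ge M_{j+1}/M_j$. In particular, (1.6) and (1.7) are inherited. We therefore work with reduced ladders.

Sections 2 and 3 contain the lower and upper estimates. Section 4 gives the criteria for boundedness and continuity. Section 5 shows that the results are exact, and Section 6 contains remarks. The letter $C$ denotes positive constants, which may change from line to line and never depend on $V$.

## 2. Main result: the lower estimate

**Theorem 2.1.** *For every $V$, $T$ and $x>0$,*

$$
U(x)\ge\min\{1,\tfrac12\operatorname{Cap}_T(x)\}.
$$

To a funnel $\Phi$ with centre $v$ and a profile of bounded support we attach the *spike*

$$
f_\Phi(u)=\int_0^\infty(\rho(y)-d(u,v))_+\,dy.
$$

It is continuous and non-negative, it vanishes at $o$, and its value at $v$ is the area of $\Phi$. If neither $(u,y)$ nor $(u',y)$ belongs to $\Phi$, then

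$$
|f_\Phi(u)-f_\Phi(u')|\le y\,d(u,u'). \tag{2.1}
$$

**Lemma 2.1.** *Let $0<c<\operatorname{Cap}_T(x)$. There is a measure $\nu$ of total mass $c$, carried by finitely many bounded funnels of area $>x$, such that*

$$
\nu\{\Phi:(u,y)\in\Phi\}\le T(y)\quad\text{for all }(u,y). \tag{2.2}
$$

**Proof.** Call a funnel *simple* if its centre lies in a fixed countable dense set and its profile takes constant rational values on $[0,\varepsilon],(\varepsilon,2\varepsilon],\dots$ for some rational $\varepsilon$, with only finitely many values non-zero. Enumerate the simple funnels of area $>x$.

Maximize the mass of a measure on the first $n$ of them, subject to (2.2). This is a finite linear program, since only finitely many incidence patterns occur and it suffices to impose (2.2) at the right ends of the steps.

Suppose that its value is at most $c$ for every $n$. Duality gives a measure $m^{(n)}$ of cost at most $c$ that assigns mass at least $1$ to each of these $n$ funnels. Since $T>0$, a subsequence converges vaguely to a measure $m$. The cost of $m$ is at most $c$, because $T$ is lower semicontinuous. The compact closure of every simple funnel of area $>x$ has $m$-mass at least $1$.

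Every funnel of area $>x$ contains such a closure. To see this, take $\varepsilon$ small and move the centre by less than $\varepsilon$. On the $i$-th step, approximate $(\rho(i\varepsilon)-2\varepsilon)_+$ from below, and keep sufficiently many steps.

Hence $\operatorname{Cap}_T(x)\le c$, a contradiction. So some program has value greater than $c$, and we scale its solution down. ∎

**Proof of Theorem 2.1.** Take $c\le2$ in the lemma. Choose $\Phi$ according to the subprobability $\nu/2$ and put $\eta=f_\Phi$. With the remaining probability put $\eta=0$. By (2.1) and (2.2), $\eta\in\mathcal F(V,T)$. Its supremum exceeds $x$ with probability $c/2$. ∎

## 3. Main result: the upper estimate

**Theorem 3.1.**

**A.** *There is an absolute constant $C$ such that, for every $V$, $T$ and $x>0$,*

$$
U(Cx)\le C\operatorname{Cap}_{T^*}(x). \tag{3.1}
$$

**B.** *If $T$ is lacunary, there is $C=C(T)$ such that, for every $V$ and $x>0$,*

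$$
U(Cx)\le C\operatorname{Cap}_T(x). \tag{3.2}
$$

The chain from $v$ to $o$ will be chosen after the field has been observed. A large increment can then be avoided unless a whole ball of alternative points is spoiled as well.

**Proof.** Fix a reduced $K$-ladder, with $K=2$ in case A and satisfying (1.6) in case B.

*Step 1. Reduction.* It suffices to treat finite $V$. Indeed, let $F\ni o$ be a finite subset. A nearest-point map onto $F$ sends $B(v,r)$ into $B(v,2r)$ for $v\in F$. It therefore sends a measure admissible in (1.5) at level $x$ to a measure on $F\times[0,\infty)$ that is admissible at level $2x$ and has the same cost.

Rescale $d$ and $\eta$ together so that $x=1/(2K)$. Let $m$ be admissible and of finite cost, and put

$$
m_k(\cdot)=m\big(\,\cdot\times[0,M_k/K)\big).
$$

Given finitely many radii $r_k\in[0,d(v,o)]$, consider the profile $\rho(y)=\max\{r_k:M_k/K>y\}$, with $\max\emptyset=0$. Its area is at least $\sum M_kr_k/(2K)$. Consequently,

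$$
\sum_kM_kr_k>1\quad\Longrightarrow\quad\sum_km_k(B(v,r_k))\ge1. \tag{3.3}
$$

Let $\bar m_k$ be $m_k$ with a unit mass added at $o$. Call $B(v,r)$ *$k$-light* if

$$
\bar m_k(B(v,r))<\min(1,M_kr/2).
$$

Let $\theta_k(v)$ be the supremum of $M_kr$ over the $k$-light balls centred at $v$, or $0$ if there are none. Then

$$
\sum_k\theta_k(v)\le1. \tag{3.4}
$$

Indeed, a light ball misses $o$, so $M_kr\le1$ by (3.3). If (3.4) failed, we could select light balls with distinct indices such that $1<\sum M_kr_k\le2$. Their total mass would be less than $1$, contrary to (3.3).

*Step 2. Scales.* Put

$$
H=1000,\qquad \varepsilon_k=(k+2)^{-2},\qquad R_k=\inf_{i\ge k}M_{i+1}/M_i.
$$

Take $\delta_0>\operatorname{diam}V$. Given $\delta_j$, let $k(j)$ be the least $k$ with $M_k\delta_j\ge\varepsilon_k$, and set

$$
\delta_{j+1}=\frac1{32}\min\Big(\frac{\delta_j}{R_{k(j)}},\ \frac H{M_{k(j)+1}}\Big).
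$$

Thus $\delta_{j+1}\le\delta_j/64$. Call $k$ *active at step $j$* if $k\ge k(j)$ and $M_{k-1}\delta_j<H$. For an active $k$,

$$
\min(H,M_k\delta_j)\le32M_{k+1}\delta_{j+1}. \tag{3.5}
$$

Let $b_k$ be the number of steps at which $k$ is active. We claim that

$$
b_k\le C\log(k+2)\ \text{ always},\qquad b_k\le C(T)\ \text{ under (1.6)}. \tag{3.6}
$$

At an active step with $k(j)<k$, the scale $\delta_j$ lies in $[\varepsilon_{k-1}/M_{k-1},\,H/M_{k-1}]$. At every step with $k(j)=k$, except possibly the first, it lies in $[\varepsilon_k/M_k,\,H/M_k]$. The endpoints of each interval have ratio at most $H(k+2)^2$. This proves the first bound.

If $k$ is active and $i=k(j)<k$, then $\varepsilon_k\le M_i\delta_j<H2^{i-k+1}$. Hence $k(j)\ge k/2$ for large $k$. Under (1.6), this gives $\delta_j/\delta_{j+1}\ge(k/2)^\alpha$ at every such step, which proves the second bound.

*Step 3. Nets.* Put $w_{j,k}=\min(1,M_k\delta_j/8)$. Let $\kappa_j(u)$ be the largest $k$ such that

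$$
\bar m_k(B(u,\delta_j/2))<w_{j,k},
$$

or $-1$ if there is no such $k$. It is finite by (3.3).

Construct $Z_j$ by starting with $o$ and examining the other points in order of increasing $\kappa_j$. Keep a point if it is at distance at least $\delta_j$ from all points already kept. Each $u$ then has a representative $\pi_ju\in Z_j$ such that

$$
d(u,\pi_ju)<\delta_j,\qquad\text{and either }\pi_ju=o\ \text{ or }\ \kappa_j(\pi_ju)\le\kappa_j(u).
$$

In particular, $\pi_jo=o$ and $Z_0=\{o\}$.

The balls $B(z,\delta_j/2)$, $z\in Z_j$, are disjoint. Hence the sets $Z_{j,k}=\{z\in Z_j\setminus\{o\}:\kappa_j(z)<k\}$ satisfy

$$
w_{j,k}\,|Z_{j,k}|\le m_k(V). \tag{3.7}
$$

We also have the following implication, because $B(v,\delta_j/4)\subset B(u,\delta_j/2)$ whenever $d(u,v)<\delta_j/4$:

**(L)** If $d(u,v)<\delta_j/4$ and $\pi_ju\notin Z_{j,k}\cup\{o\}$, then $B(v,\delta_j/4)$ is $i$-light for some $i\ge k$.

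One may take $i=\kappa_j(u)$.

*Step 4. Spoiled points.* Let $\eta\in\mathcal F(V,T)$, and let $k$ be active at step $j$. Define

$$
A_{j,k}=\{u:|\eta(u)-\eta(\pi_ju)|>M_{k-1}d(u,\pi_ju)\},
$$

$$
D_k(z)=\{u:|\eta(z)-\eta(u)|>M_kd(z,u)\}.
$$

For $z\in Z_{j+1,k+1}$, let $\nu_{j,k,z}\le\bar m_k$ be a portion of $\bar m_k$ nearest to $z$, of total mass $w_{j+1,k+1}$. Thus

$$
\nu_{j,k,z}(B(z,r))=\min\{w_{j+1,k+1},\ \bar m_k(B(z,r))\}\quad\text{for all }r. \tag{3.8}
$$

Put

$$
Y_{j,k}=m_k(A_{j,k})+w_{j+1,k}\,|A_{j,k}\cap Z_{j+1,k}|+\sum_{z\in Z_{j+1,k+1}}\nu_{j,k,z}(D_k(z)),
$$

and let $Y$ be the sum of $Y_{j,k}$ over all active pairs. By (1.1) and (3.7),

$$
\mathbf EY\le\sum_kb_k\big(2p_km_k(V)+p_{k+1}m_{k+1}(V)\big). \tag{3.9}
$$

A point $(u,y)$ with $M_{k-1}/K\le y<M_k/K$ contributes to $m_i$ only for $i\ge k$, and it satisfies $p_k\le KT(y)$. Since the ladder is reduced, $p_k\le2^{-k}$ and

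$$
\sum_{i\ge k}p_i\le2p_k,\qquad \sum_{i\ge k}p_i\log(i+2)\le Cp_k\log\log(e^e/p_k).
$$

The function $p\log\log(e^e/p)$ increases on $(0,1]$, while its ratio to $p$ decreases. Thus (3.6) and (3.9) give

$$
\mathbf EY\le C\int T^*\,dm\ \text{ in case A},\qquad \mathbf EY\le C\int T\,dm\ \text{ in case B}. \tag{3.10}
$$

*Step 5. The chain.* We show that $Y<1$ implies $|\eta(v)-\eta(o)|<H$ for every $v$. By (3.10) and Markov's inequality, this will prove the theorem.

For large $n$ we have $Z_n=V$. Put $z_n=u_n=v$. Given $z=z_{j+1}\ne o$, choose $u_j\in B(v,\delta_j/4)$ minimizing $|\eta(z)-\eta(\pi_ju_j)|$, and put $z_j=\pi_ju_j$. Stop on reaching $o$. Always $d(z_j,v)<5\delta_j/4$.

Let $h=h_j=\min(H,|\eta(z_{j+1})-\eta(z_j)|)$, and suppose that $h>0$. Define $k\ge0$ and $r$ by

$$
M_{k-1}\delta_j<h/2\le M_k\delta_j,\qquad r=\frac h{32M_k}\le\frac{\delta_j}{16}.
$$

If $k$ is not active, then $h\le2M_k\delta_j<2\varepsilon_k$. Since the scales decrease geometrically, all such steps together contribute at most $3\sum\varepsilon_k<2$.

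Suppose that $k$ is active. The ball $B(z,2r)$ lies in $B(v,\delta_j/4)$, and

$$
B(z,2r)\subset A_{j,k}\cup D_k(z). \tag{3.11}
$$

Otherwise some $u\in B(z,2r)$ would give

$$
|\eta(z)-\eta(\pi_ju)|\le2M_kr+M_{k-1}\delta_j<h,
$$

contrary to the choice of $u_j$. In particular, $z\in A_{j,k}$.

We claim that at least one of the following holds:

(i) $Y_{j,k}\ge\min(1,h/512)$.

(ii) $h\le256M_is$ for some $i$-light ball $B(v,s)$ with $\delta_{j+1}/4\le s\le\delta_j/16$.

First let $r\le2\delta_{j+1}$, so that $h\le64M_k\delta_{j+1}$. If $z\in Z_{j+1,k}$, the second term of $Y_{j,k}$ gives (i). Otherwise (L) gives (ii).

Now let $r>2\delta_{j+1}$. Then $B(v,r)\subset B(z,2r)$, and $h\le64M_{k+1}\delta_{j+1}$ by (3.5). If $z\notin Z_{j+1,k+1}$, then (L) gives (ii). If $B(v,r)$ is $k$-light, then (ii) holds with $s=r$. In the remaining case, (3.8) gives

$$
\nu_{j,k,z}(B(z,2r))\ge\min(1,h/512).
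$$

Since $o\notin A_{j,k}$, we have $\nu_{j,k,z}(A_{j,k})\le m_k(A_{j,k})$. Hence (3.11) implies (i), and the claim is proved.

As $Y<1$, the steps of type (i) contribute less than $512$ in total. Among the steps of type (ii) with a given $i$, the radii $s$ decrease by a factor of at least $4$ from one step to the next. By (3.4), the steps of type (ii) therefore contribute at most

$$
256\cdot\tfrac43\sum_i\theta_i(v)<342.
$$

Thus $\sum h_j<H$. No increment was truncated at $H$, and so $|\eta(v)-\eta(o)|<H$. ∎

## 4. Boundedness and continuity of random fields

**Theorem 4.1.** *Let $T$ be lacunary. Every field in $\mathcal F(V,T)$ is almost surely bounded if and only if $\operatorname{Cap}_T(x)<\infty$ for some $x$.*

*For arbitrary $T$ this condition is necessary, and finiteness of $\operatorname{Cap}_{T^*}(x)$ for some $x$ is sufficient.*

**Proof.** Let $m$ be admissible at level $x$ and of finite cost. Its image under $(u,y)\mapsto(u,\max(y,s))$ is admissible at level $x+s\operatorname{diam}V$, as one sees by considering the profile $\rho(\max(y,s))$. The cost of the image tends to zero as $s\to\infty$, by dominated convergence. Theorem 3.1 now gives $U(x)\to0$ as $x\to\infty$.

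Conversely, suppose that the capacity is infinite for every $x$. Apply Lemma 2.1 with $x=4^n$ and $c=2^{n+1}$, and normalize $\nu$. We obtain random spikes $\eta_n$ with $\sup\eta_n>4^n$ and

$$
\mathbf P\big(|\eta_n(u)-\eta_n(v)|>y\,d(u,v)\big)\le2^{-n}T(y).
$$

The series $\sum_{n\ge1}2^{-n}\eta_n$ has almost surely finitely many non-zero terms at each fixed point. Its sum satisfies (1.1) and is unbounded on every countable dense set. ∎

On homogeneous spaces, such as compact groups with an invariant metric, the criterion is explicit.

**Corollary 4.1.** *Suppose that $V$ carries a probability measure $\mu$ such that $\mu(B(v,r))=1/N(r)$ does not depend on $v$. Let $(M_k)$ be a reduced ladder for $T$ satisfying (1.6). Every field in $\mathcal F(V,T)$ is almost surely bounded if and only if*

$$
\sum_kA_k<\infty,\qquad A_k=\sup_{0<h\le1}h\,\min\{1,\ p_kN(h/M_k)\}. \tag{4.1}
$$

**Proof.** Assume (4.1). Place the measure $(A_k/p_k)\mu$ on the slice $V\times\{M_{k-1}\}$ for every $k$. The total cost is $\sum A_k$.

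Consider a funnel of mass less than $1$, and put $h_k=M_k\rho(M_{k-1})$. Its area is at most $\sum h_k$. If $\min(1,h_k)>A_k$, the $k$-th slice contributes at least $\min(1,h_k)$ to its mass. Therefore

$$
\sum_{k:A_k<1}h_k\le1+\sum_kA_k.
$$

The finitely many remaining terms satisfy $h_k\le M_k\operatorname{diam}V$. So funnels of mass less than $1$ have bounded area, and Theorem 4.1 applies.

Now let $\sum A_k=\infty$. Choose $h_k$ attaining at least half of the supremum in (4.1). Take $\tau$ with law $\mu$ and indicators $\chi_k$ with means $\min\{1,p_kN(h_k/M_k)\}$, all independent. Put

$$
\eta(v)=\sum_k\chi_k\,(h_k-M_kd(v,\tau))_+.
$$

This field is unbounded, since $\sum\chi_kh_k=\infty$ almost surely. Its $k$-th term is $M_k$-Lipschitz and is non-zero at a given point with probability at most $p_k$. For $M_{k-1}/K\le y<M_k/K$, it follows that

$$
\mathbf P\big(|\eta(u)-\eta(v)|>2Ky\,d(u,v)\big)\le4p_k\le4KT(y).
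$$

Multiplying $\eta/(2K)$ by an independent indicator of mean $1/(4K)$ gives a field in the class that is unbounded with positive probability. ∎

**Theorem 4.2.** *Suppose that $T$ has a ladder satisfying (1.6) and (1.7). Every field in $\mathcal F(V,T)$ is almost surely continuous if and only if $\operatorname{Cap}_T(x)<\infty$ for every $x>0$.*

**Proof.** *Necessity.* Let $\operatorname{Cap}_T(x)=\infty$. Cover $V$ by balls of radius $2^{-n}$ with centres in a finite set $S_n$. In Lemma 2.1, the funnels meeting $S_n\times\{0\}$ have total mass at most $|S_n|$. All other funnels have $\rho(0)\le2^{-n}$.

Take $c$ sufficiently large. Then, for some $s_n\in S_n$, the spikes vanishing outside $B(s_n,2^{1-n})$ have mass at least $2^{n+2}$. Normalize this part of the measure. The resulting random spike $\eta_n$ satisfies (1.1) with $2^{-n-1}T$ in place of $T$.

Thus $\eta=\sup_{n\ge1}\eta_n$ satisfies (1.1). At a limit point of the sequence $(s_n)$ it vanishes with probability at least $1/2$, while its supremum over every neighbourhood of that point exceeds $x$.

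*Sufficiency.* Fix $x>0$, pass to a finite subset and normalize as in Step 1 of Section 3. The masses $m_k(V)$ do not depend on the subset, and $\sum p_km_k(V)<\infty$.

Repeat that proof with $\delta_0=4/M_{l+1}$, where $l\to\infty$. The least active index tends to infinity, so $\mathbf EY\to0$. On $\{Y<1\}$, each $v$ has a point $z\in Z_0$ such that

$$
d(v,z)<5\delta_0/4,\qquad |\eta(v)-\eta(z)|<H.
$$

It remains to compare points $z,z'\in Z_0$ with $d(z,z')\le4\delta_0$.

Let $S\ni o$ be a maximal $4/M_l$-separated set. By (3.3), $|Z_0|\le1+m_{l+1}(V)$ and, for large $l$, $|S|\le1+m_l(V)\le1/p_l$. Let $P_z$ be the probability on $S$ proportional to $\exp(-M_{l+1}d(z,s))$. Then $P_z\le e^{32}P_{z'}$, and (1.7) gives

$$
P_z\{s:d(z,s)>6/M_l\}\le|S|\exp(-2M_{l+1}/M_l)\le p_l.
$$

Also $\mathbf E\sum_{z\in Z_0}P_z(D_l(z))\le|Z_0|p_{l+1}\to0$. Hence, with probability tending to one, all the sets

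$$
G_z=\{s\in S:|\eta(z)-\eta(s)|\le6\}
$$

satisfy $P_z(G_z)\ge1-e^{-32}/4$. In that case $G_z\cap G_{z'}\ne\emptyset$.

Therefore, with probability tending to one uniformly over the finite subsets, $d(u,v)\le\delta_0$ implies $|\eta(u)-\eta(v)|\le2H+12$. In the original units this bound is $Cx$. Since $x$ is arbitrary, the field is almost surely uniformly continuous. ∎

## 5. Exactness of the estimates

Both examples use spaces of sequences, with $d(u,v)=2^{-j}$ when $j$ is the first differing coordinate. The uniform measure is $\mu$, and $\tau$ has law $\mu$. The function $I_j(v)$ indicates that $v$ and $\tau$ agree up to coordinate $j$. The indicators $\chi_{k,i}$ are independent of each other and of $\tau$.

**Theorem 5.1.**

**A.** *Let $M_0=1$, and let the ratios $M_{k+1}/M_k\ge2$ be non-decreasing. Estimate (3.2), with $C=C(T)$, holds on all spaces for the tail of every unbounded law on $\{M_k\}$ if and only if (1.6) holds.*

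**B.** *There is a tail $T(y)\asymp\min(1,1/y)$ for which $T^*$ in (3.1) cannot be replaced by $\lambda T$ with a locally bounded $\lambda(y)=o(\log\log y)$.*

**Proof.** The sequence $(M_k)$ is a $2$-ladder for every such law, so sufficiency in A follows from Theorem 3.1.

Suppose that (1.6) fails for every $\alpha>0$. Let $T=p_k=1/M_k$ on $[M_{k-1},M_k)$. For large $n$, put

$$
g=\lceil\log_2(M_{n+1}/M_n)\rceil,\qquad b=1+\lfloor(\log_2n)/g\rfloor,\qquad j_k=\lceil\log_2M_k\rceil.
$$

Then $b\to\infty$ along a subsequence. Let $V$ consist of the binary sequences indexed by

$$
\lceil2\log_2n\rceil<j\le j_n+\lceil\log_2n\rceil,
$$

and put $a=2^{-\lceil2\log_2n\rceil}$.

*A large field.* With probability $an$, set

$$
\eta(v)=\sum_{n/2<k\le n}\ \sum_{i=0}^{b-1}2^{-gi}\chi_{k,i}I_{j_k+gi}(v),\qquad \mathbf E\chi_{k,i}=2^{gi}/n.
$$

Otherwise set $\eta=0$. Unconditionally, each term is non-zero at a given point with probability $2^{-j_k}\le p_k$.

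Fix $u,v$ with $d(u,v)=\delta$. The terms with index $k$ that can differ at these points have coefficients at most $2M_k\delta$, decreasing with ratio $2^{-g}$. Fix $l\ge0$. Exclude the event that, for some $k>l$, one of the first $2(k-l)$ of these terms is non-zero at $u$ or $v$. Its probability is at most

$$
\sum_{k>l}4(k-l)p_k\le16p_{l+1}.
$$

Outside this event, since $M_k\le2^{g(k-l)}M_l$ for $l<k\le n$,

$$
|\eta(u)-\eta(v)|\le\sum_{k\le l}4M_k\delta+\sum_{l<k\le n}4M_k\delta\,2^{-2g(k-l)}\le12M_l\delta.
$$

So $\eta/12$, multiplied by an independent indicator of mean $1/16$, belongs to $\mathcal F(V,T)$.

Conditionally on the first alternative, $\eta(\tau)$ has mean at least $b/2$ and variance at most its mean. Also $\mathbf P(\eta(o)\ne0)\le Cb2^{-n/2}=o(an)$. For large $b$, Chebyshev's inequality gives

$$
U(b/50)\ge an/64. \tag{5.1}
$$

*A small capacity.* For $1\le x\le n$, place $\min(aM_k/x,|V|)\,\mu$ on each slice $V\times\{M_{k-1}\}$. For $0<r\le a$ we have $\mu(B(v,r))\ge\max(r/a,1/|V|)$. A funnel of area $>x$ therefore has mass at least

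$$
\sum_k\min\{1,M_k\rho(M_{k-1})/x\}\ge1.
$$

Since $|V|\le4anM_n$,

$$
\operatorname{Cap}_T(x)\le\sum_k\min(a/x,\ |V|/M_k)\le C\,an/x. \tag{5.2}
$$

Take $x$ to be a suitable fixed multiple of $b$. Then (5.1) and (5.2) contradict (3.2) as $b\to\infty$.

For B, take $M_k=2^k$, so that $b\asymp\log n$. With the weight $\lambda T$, the cost in (5.2) becomes $o(\log n)\,an/x$. The same contradiction follows. ∎

We next show that the random choice of the chain in Section 3 is needed.

Let $\zeta$ have tail $T$. A *fixed chaining scheme* is a countable family of pairs $e=(u_e,v_e)$, of lengths $d_e$, together with numbers $t_e\ge0$, subject to two requirements. First, the points joined to $o$ by paths with $\sum t_e$ bounded by a fixed constant are dense. Second,

$$
\sum_e\mathbf E\min\{1,(d_e\zeta-t_e)_+\}<\infty. \tag{5.3}
$$

Such a scheme proves boundedness, because it makes $\sum_e(|\eta(u_e)-\eta(v_e)|-t_e)_+$ finite almost surely. Condition (5.3) follows from the Borel–Cantelli condition $\sum T(t_e/d_e)<\infty$. It also follows from summability of the expected excesses.

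**Theorem 5.2.** *Let $T$ be the tail of the variable (1.3). There is a compact ultrametric space $V$ on which every field in $\mathcal F(V,T)$ is almost surely bounded, but which has no fixed chaining scheme.*

**Proof.** Take $M_k=\exp(e^k)$ for all sufficiently large $k$. This is a reduced ladder, and $p_k\le2\mathbf P(\zeta=M_k)$. Put $j_k=\lceil\log_2M_k\rceil$ and $\sigma_k=\lfloor\log_2k\rfloor$. Choose a power of two $L_k$ such that

$$
\frac1{2k\log^2k}<a_k:=p_kL_k\le\frac1{k\log^2k}.
$$

Let $V$ be a product of finite alphabets in which the number of words of length $j$ is

$$
N_j=L_k2^{\min(j-j_k,\sigma_k)},\qquad j_k\le j<j_{k+1}.
$$

Before the first of these intervals put $N_j=1$. These numbers are non-decreasing powers of two, so such a product exists.

The ball of radius $h/M_k$, $h\le1$, is a cylinder of some length $j$ with $h\le M_k2^{-j}$. If $j<j_{k+1}$, then $hp_kN_j\le a_k$. Otherwise $h\le M_k/M_{k+1}$. Thus $A_k\le a_k+M_k/M_{k+1}$, and Corollary 4.1 shows that every field in the class is bounded.

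Now consider

$$
\eta(v)=\sum_k\sum_{i=0}^{\sigma_k}2^{-i}\chi_{k,i}I_{j_k+i}(v),\qquad \mathbf E\chi_{k,i}=2^ia_k.
$$

Each term is non-zero at a given point with probability $p_k$, so the sum there is almost surely finite. The field is almost surely unbounded on every countable dense set, since $\sum a_k(\sigma_k+1)=\infty$.

Let $d(u,v)=\delta$, and let $\Delta_k$ be the absolute increment of the $k$-th inner sum. Summing geometric series gives

$$
\Delta_k\le4M_k\delta,\qquad \mathbf E\Delta_k\le8p_k\min(1,M_k\delta).
$$

The indices with $M_k\delta\le2t$ contribute at most $16t$. Hence, for all $t\ge0$,

$$
\mathbf E\Big(\frac{|\eta(u)-\eta(v)|}{16}-t\Big)_+\le\frac12\sum_{k:M_k\delta>2t}p_k\min(1,M_k\delta)\le2\,\mathbf E\min\{1,(\delta\zeta-t)_+\}. \tag{5.4}
$$

By (5.3) and (5.4), a fixed chaining scheme would make $\eta/16$ bounded on a countable dense set. This is a contradiction. ∎

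**Remark 5.1.** Every Young function $\varphi$ is a positive mixture of the functions $(\cdot-t)_+$. If $\mathbf E\varphi(\zeta)<\infty$, then (5.4) shows that a multiple of this unbounded field satisfies the Orlicz increment condition for $\varphi$. So no theorem based on such a condition, including those of [1, 8, 9], can establish boundedness on this space.

## 6. Concluding remarks

**A. Random Lipschitz coefficients.** Under a stronger hypothesis, the iterated logarithm disappears for every $T$. Let $V$ be finite, and suppose that

$$
|\eta(u)-\eta(v)|\le d(u,v)\max(g(u),g(v)),
$$

where $g\ge0$, $g(o)=0$ and $\mathbf P(g(v)>y)\le T(y)$. Then

$$
\mathbf P\Big(\max_v|\eta(v)-\eta(o)|>8x\Big)\le\operatorname{Cap}_T(x).
$$

Indeed, let $\rho_v(y)$ be the distance from $v$ to $\{g\le y\}$. Chaining through nearest points of the sets $\{g\le2^k\}$ gives

$$
|\eta(v)-\eta(o)|\le\sum_{k\in\mathbb Z}2^{k+2}\rho_v(2^k)\le8\int_0^\infty\rho_v(y)\,dy.
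$$

The funnel with profile $\rho_v$ lies in $\{(u,y):g(u)>y\}$. The expected $m$-mass of this set is at most the cost of $m$, and Markov's inequality finishes the proof.

**B. Values in a metric space.** Theorem 3.1 also holds for fields with values in a separable metric space. It suffices to apply it to the distance between $\eta(v)$ and $\eta(o)$.

**C. What is not settled here.** For non-lacunary tails, our estimates leave the gap between $T$ and $T^*$. Theorem 5.1 shows that the capacity (1.5) cannot close it in general. We also do not know whether condition (1.7) can be omitted from the continuity criterion. It is not used for the tail estimates or for boundedness.
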